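# Inadmissibility of Thompson Sampling and Its Cost in the Small Gap Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Thompson sampling is inadmissible. For any number of arms, we construct a horizon-free algorithm whose regret is stochastically no larger than that of Thompson sampling on every bandit instance and at every time. When the gaps are of order $1/\sqrt t$ at time $t$, its expected regret is smaller by a constant factor. The comparison is exact in finite samples. It covers Gaussian rewards and arbitrary bounded rewards, and applies to the Gaussian and Beta-Bernoulli Thompson samplers and to a bootstrap sampler, with no warm start or concentrated prior. The construction exchanges the order of consecutive plays without changing the information collected afterwards. By contrast, for Gaussian rewards, no upper confidence bound algorithm whose bonus depends only on time and the arm's play count can be improved in this sense.

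## 1. Introduction

In a multi-armed bandit problem, the regret after $t$ plays is $\mathrm{Reg}(t)=\sum_kN_k(t)\Delta_k$. Here $N_k(t)$ counts the plays of arm $k$, and $\Delta_k=\max_j\mu_j-\mu_k$ is its gap in mean reward. Thompson sampling (TS) (Thompson 1933) plays each arm with the posterior probability that it is best. Its expected regret is asymptotically optimal for fixed gaps and nearly optimal in the worst case (Kaufmann et al. 2012, Agrawal and Goyal 2017).

Fan and Glynn (2021) argue that algorithm design should take account of the whole distribution of regret. They and Kuang and Wager (2024) describe this distribution by a diffusion limit in the *small gap regime*, where gaps are of order $1/\sqrt t$. Fan and Glynn also show that many sampling-based algorithms share the limit of Gaussian TS. Is this common way of balancing exploration and exploitation efficient for some prior, some horizon, or some attitude to risk?

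We show that a single algorithm improves on TS for all of these at once. One would ordinarily expect a trade-off. Acting greedily before a known horizon gives up information needed at later horizons, and tuning to a prior sacrifices some instances for others. Neither sacrifice turns out to be necessary. Our contributions are as follows.

1) We give an exact identity for exchanging the order of plays in a randomized algorithm (Proposition 2). Every feasible exchange of this kind weakly lowers the regret in the stochastic order, on all instances and at all times.

2) We show that for TS these exchanges add up to a gain of order $\sqrt t$ in the small gap regime, which is the order of the regret itself (Theorem 1). The main technical step is a local lower bound for the law of the arm counts, conditional on the data (Proposition 3).

3) We show that every algorithm with sampling probabilities bounded below at each time is inadmissible for bounded rewards (Theorem 2). For Gaussian rewards, we show that index algorithms are admissible (Theorem 3) and that the order of our gain is the best possible (Proposition 4).

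Section 2 gives the model, Section 3 derives the dominating algorithm, and Section 4 contains the further results. Proofs are in Section 5. Appendix A verifies our conditions for specific samplers.

### 1.1. Related Work

The closest works are Fan and Glynn (2021) and Kuang and Wager (2024). Kalvit and Zeevi (2021) contrast the allocations of TS and of the upper confidence bound (UCB) algorithm when gaps are small. Han (2026) identifies the limit law of the allocation of Gaussian TS among tied arms. These results describe the dynamics of a given algorithm. Weak convergence does not control individual values of the arm counts, which our construction requires.

Adusumilli (2025) characterizes Bayes and minimax policies in the diffusion limit for a given horizon, and finds numerically that they improve substantially on TS. Jin et al. (2021) modify TS to improve its worst-case rate. In the other direction, Sellke and Valiant (2026) prove that TS makes at most twice the Bayes-optimal number of mistakes. These comparisons concern an average or a maximum of an expected loss, whereas ours holds for each instance, time and quantile.

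**Additional Related Work**

Fabius and van Zwet (1970) study admissible strategies for two Bernoulli arms at a fixed horizon. Imbens et al. (2025) show that uniform allocation is inadmissible for best-arm identification, in terms of error exponents. The idea of improving a rule by sorting its actions according to the data goes back to Karlin and Rubin (1956). We use two other classical devices. One is the linear description of policies by occupation measures (Manne 1960). The other is comparison with a frozen-coefficient Gaussian kernel, as in local limit theorems for degenerate chains (Konakov et al. 2010).

## 2. Model and Preliminaries

**Bandit Problems and Dominance**

There are $K\ge2$ arms. The $i$th play of arm $k$ returns $X_k(i)$. These *reward stacks* are independent, and each is iid with mean $\mu_k$. An algorithm chooses the arm $I(t+1)$ with probabilities determined by the history through time $t$. We consider two classes of instances.

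- In the **bounded model**, the reward distributions are arbitrary distributions on $[0,1]$.
- In the **Gaussian model**, they are $N(\mu_k,\sigma^2)$, with $\sigma>0$ known and $\mu\in\mathbb R^K$ arbitrary.

**Definition 1.** An algorithm $\pi^*$ *dominates* $\pi$ if
$$\mathbb P(\mathrm{Reg}^*(t)>r)\le\mathbb P(\mathrm{Reg}(t)>r)$$
for every instance in the model, every $t$ and every $r$. We call $\pi$ *inadmissible* if some algorithm dominates it with strict inequality somewhere, and *admissible* otherwise.

This form of inadmissibility implies the usual one based on expected regret.

**States**

For a count vector $n\in\mathbb Z_+^K$, write $|n|=\sum_kn_k$. The *state* $S(n)$ consists of $n$ and a summary of the first $n_k$ rewards of each arm $k$. The summary is the multiset of rewards in the bounded model, and their mean in the Gaussian model. A state $x$ has counts $n$, *level* $t=|n|$, sample means $\hat\mu_k$, and sample variances $v_k$ (with divisor $n_k$). In the Gaussian model we set $v_k=\sigma^2$.

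Let $\mathbb P_x$ be the law of these finite stacks given $S(n)=x$. Under $\mathbb P_x$, the stacks are independent. Each is a uniformly random ordering of its multiset, or a Gaussian vector conditioned on its mean. In particular, $\mathbb P_x$ does not depend on the instance.

Put $\vartheta_k=1/v_k$ in the bounded model and $\vartheta_k=\hat\mu_k^2$ in the Gaussian model. A state is *$\lambda$-regular* if $n_k\ge t/\lambda>0$ and $\vartheta_k\le\lambda$ for all $k$. It is *$\lambda$-central* if also $t(\hat\mu_k-\hat\mu_1)^2\le\lambda$ for all $k$. In the bounded model, regularity implies $\hat\mu_k\in[1/\lambda,1-1/\lambda]$.

**Thompson-Type Algorithms**

Let $s$ be a positive, locally Lipschitz function on $(0,1)\times(0,\infty)$ in the bounded model, and a positive constant in the Gaussian model. With independent standard Gaussian variables $\mathcal N_l$, define
$$g_k(x)=\mathbb P\Big(k=\arg\max_l\big\{\hat\mu_l+s(\hat\mu_l,v_l)\,\mathcal N_l/\sqrt{n_l}\big\}\Big).$$

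**Definition 2.** An algorithm that plays arm $k$ with probability $p_k(x)$ in state $x$ is of *Thompson type* if the following hold for some such $s$.

- **(T1)** For each $\lambda$, there is $C$ such that $|p_k(x)-g_k(x)|\le C/\sqrt t$ for all $k$ and all $\lambda$-regular $x$.
- **(T2)** For each compact interval $\mathcal J$ (contained in $(0,1)$ in the bounded model), there is $C$ such that for all $\mu\in\mathcal J$, all $k$ and all $x$,
$$p_k(x)\ge\exp\big\{-C\big(1+\max_l n_l(\hat\mu_l-\mu)^2\big)\big\}.$$

Terms with $n_l=0$ are read as zero. The algorithm may also begin by playing arms $1,\dots,K$ once each. In that case, (T2) is required only when all $n_l\ge1$.

Condition (T1) is a quantitative form of the invariance principle of Fan and Glynn (2021). Condition (T2) takes the place of their warm start.

**Proposition 1.** *The following algorithms are of Thompson type.*

(a) *In either model, TS with a Gaussian likelihood of any fixed variance and fixed independent Gaussian priors.*

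(b) *In the bounded model, TS with the Bernoulli likelihood $\theta^{n_k\hat\mu_k}(1-\theta)^{n_k(1-\hat\mu_k)}$ and independent priors with positive, locally Lipschitz densities on $(0,1)$. This includes all Beta priors.*

(c) *In the bounded model, the bootstrap sampler of Kveton et al. (2019) that plays each arm once and adds a pseudo-reward $0$ and a pseudo-reward $1$ for each observed reward.*

Below, $c$ and $C$ denote positive constants that may change from line to line, and $e_k$ is the $k$th unit vector.

## 3. Derivation of the Dominating Algorithm

### 3.1. An Exchange in the Diffusion Limit

We start with a heuristic derivation, which is not used in the proofs. In the diffusion limit, the state consists of sampling efforts $u_k$ and cumulative rewards $y_k$. Let $\rho_k(u,y)$ be the occupation density of plays of arm $k$ when all drifts are zero. Away from the origin, conservation of mass reads
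$$\sum_k\mathcal L_k\rho_k=0,\qquad\mathcal L_k=\partial_{u_k}-\tfrac12\partial_{y_k}^2 .$$
The operators $\mathcal L_k$ commute. Hence, for smooth and compactly supported $h$, replacing $(\rho_1,\rho_2)$ by $(\rho_1+\mathcal L_2h,\ \rho_2-\mathcal L_1h)$ preserves the equation. This moves mass $h$ from the order "arm 2, then arm 1" to the opposite order. Nothing changes outside the support of $h$.

Under drifts $d_k$, mass is weighted by $\exp\sum_k(d_ky_k-d_k^2u_k/2)$. Take $h=(\partial_{y_2}-\partial_{y_1})\varphi$ with $\varphi\ge0$. Integration by parts shows that the mass moved at each $u$ has the sign of $d_1-d_2$. So the better arm is played earlier, whichever arm that is. The only constraint is that the new densities be non-negative, and randomization leaves room for this.

### 3.2. An Exact Exchange Identity

Define the *flows* of an algorithm by
$$f_k(x)=\mathbb P_x\big(N(t)=n,\ I(t+1)=k\big),\qquad f=\sum_kf_k .$$
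For a function $\varphi$ of the state, write $\bar\varphi(n)=\mathbb E[\varphi(S(n))]$, which depends on the instance. Define the instance-free operators
$$R_k\varphi(x)=\mathbb E_x[\varphi(S(n-e_k))],\qquad L_k\varphi=\varphi-R_k\varphi,$$
$$D_{jk}\varphi(x)=\mathbb E_x\big[(X_j(n_j)-X_k(n_k))\,\varphi(S(n-e_j-e_k))\big],\qquad\mathcal C_j=\sum_{k\ne j}L_kD_{jk}.$$
Terms involving a negative count are zero.

**Proposition 2 (Exchange Identity).** *Let $f_k$ be the flows of any algorithm $\pi$. Let $\varphi\ge0$ be measurable and bounded on each level, and suppose that $f_k^*:=f_k+\mathcal C_k\varphi\ge0$ for all $k$. Let $\pi^*$ play arm $k$ with probability $f_k^*(x)/\sum_lf_l^*(x)$ in state $x$, and arbitrarily if the denominator vanishes. Then, for every instance, every $t\ge1$ and every function $\ell$,*
$$
\begin{aligned}
&\mathbb E[\ell(\mathrm{Reg}(t))]-\mathbb E[\ell(\mathrm{Reg}^*(t))]\\
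&\quad=\sum_{j<k}\sum_{|n|=t-1}\bar\varphi(n-e_j-e_k)\,(\mu_j-\mu_k)\big[\ell(n\cdot\Delta+\Delta_k)-\ell(n\cdot\Delta+\Delta_j)\big].
\end{aligned}\tag{1}
$$
*In particular, $\pi^*$ dominates $\pi$, and*
$$\mathbb E[\mathrm{Reg}(t)]-\mathbb E[\mathrm{Reg}^*(t)]=\sum_{j<k}(\mu_j-\mu_k)^2\sum_{|n|=t-3}\bar\varphi(n).\tag{2}$$

### 3.3. A First-Order Improvement

There are on the order of $t^{K-1}$ count vectors at level $t$. By (2), a gain of order $\sqrt t$ in the small gap regime calls for $\varphi$ of size $t^{5/2-K}$. For smooth $\varphi$, the operator $D_{jk}$ contributes a factor $t^{-1/2}$ and $L_k$ a factor $t^{-1}$. We therefore need flows of size at least $t^{1-K}$.

**Proposition 3 (Local Lower Bound).** *For an algorithm of Thompson type and any $\lambda$, there are $c>0$ and $t_0$ such that $f_k(x)\ge c\,t^{1-K}$ for all $k$ and all $\lambda$-central states $x$ of level $t\ge t_0$.*

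We now specify $\varphi$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and set $\chi(\infty)=0$. For integers $\lambda\ge1$ and $i\ge0$, let
$$\varphi_{\lambda,i}(x)=t^{5/2-K}\,\chi\Big(\frac t{2^{i+1}}\Big)\chi\Big(\frac{2^i}t\Big)\prod_k\chi\Big(\frac t{2Kn_k}\Big)\,\chi\big(t(\hat\mu_k-\hat\mu_1)^2\big)\,\chi\Big(\frac{\vartheta_k}\lambda\Big),$$
with value zero if some $n_k=0$. Let $c_{\lambda,i}$ be the largest number in $[0,1]$ such that $c_{\lambda,i}|\mathcal C_k\varphi_{\lambda,i}|\le f_k$ at all states and for all $k$. Set
$$\varphi=\sum_{\lambda\ge1}\sum_{i\ge0}2^{-\lambda-3}c_{\lambda,i}\,\varphi_{\lambda,i}.\tag{3}$$
This function depends on neither the horizon nor the instance.

Write $\Delta_{\max}=\max_k\Delta_k$. Let $\mathcal I_t(M)$ be the set of instances with $\Delta_{\max}\le M/\sqrt t$ whose reward variances are all at least $1/M$ (bounded model), or whose means all lie in $[-M,M]$ (Gaussian model).

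**Theorem 1 (Inadmissibility of Thompson Sampling).** *In either model, let $\pi$ be of Thompson type. Then (3) satisfies the conditions of Proposition 2, and the resulting algorithm $\pi^*$ has the following properties.*

(i) *For every instance, every $t$ and every $r$,*
$$\mathbb P(\mathrm{Reg}^*(t)>r)\le\mathbb P(\mathrm{Reg}(t)>r).$$

(ii) *For every $M\ge1$, there are $c>0$ and $t_0$ such that for all $t\ge t_0$ and all instances in $\mathcal I_t(M)$,*
$$\mathbb E[\mathrm{Reg}(t)]-\mathbb E[\mathrm{Reg}^*(t)]\ge c\,t^{3/2}\Delta_{\max}^2 .$$

Since $\mathrm{Reg}(t)\le t\Delta_{\max}$, part (ii) gives
$$\mathbb E[\mathrm{Reg}^*(t)]\le\big(1-c\sqrt t\,\Delta_{\max}\big)\,\mathbb E[\mathrm{Reg}(t)].$$
Thus the improvement is by a fixed factor when $\mu_k=\mu_*+d_k/\sqrt t$ with the $d_k$ not all equal, and it survives in the diffusion limit. By part (i), $\pi^*$ also inherits every upper bound on the mean, moments or tail of $\mathrm{Reg}(t)$ that holds for $\pi$.

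**Remark 1.** The proof gives $|f_k^*-f_k|\le f_k/2$, so the sampling probabilities change by at most a factor of three on reachable states. For binary rewards, the construction can be restricted to binary states. There are $O(t^{2K-1})$ of these at level $t$, and their flows are given by the recursion (4) below.

**Remark 2.** The constant $c$ depends on $K$, $M$, the model and $\pi$, and our proof gives no useful numerical value for it. We do not claim that $\pi^*$ is itself admissible.

## 4. Further Insights on Admissibility

### 4.1. General Randomized Algorithms

If we do not ask for a first-order gain, randomization alone suffices. The next result covers, for example, $\epsilon$-greedy and Exp3 with uniform mixing.

**Theorem 2.** *In the bounded model, suppose that at each time the sampling probabilities of $\pi$ are bounded below by a positive constant, which may depend on the time. Then some algorithm dominates $\pi$ and has strictly smaller expected regret at every $t\ge3$, on every instance with $\Delta_{\max}>0$.*

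### 4.2. Index Algorithms

An *index algorithm* plays arms $1,\dots,K$ once each. At each later time $t+1$, it plays an arm maximizing $\hat\mu_k+b_k(N_k(t),t)$, where the $b_k$ are given real functions. UCB1 (Auer et al. 2002) is an example.

**Theorem 3.** *In the Gaussian model, any algorithm that dominates an index algorithm coincides with it almost surely. In particular, index algorithms are admissible.*

The greedy algorithm is also an index algorithm, so admissibility alone is not a recommendation. The point is that any change to UCB worsens some regret probability, while TS can be improved at no cost.

### 4.3. The Size of the Gain

The order of the gain in Theorem 1(ii) cannot be increased in the Gaussian model.

**Proposition 4.** *In the Gaussian model, if $\pi^*$ dominates $\pi$, then on every instance and for every $t$,*
$$\mathbb E[\mathrm{Reg}(t)]-\mathbb E[\mathrm{Reg}^*(t)]\le t^{3/2}\Delta_{\max}^2/\sigma.$$

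## 5. Proofs for Main Results

### 5.1. Proof for the Exchange Identity

*Proof of Proposition 2.* Let $n'\le n$. Under $\mathbb P_x$, given $S(n')$ and the rewards beyond $n'$, the stacks of lengths $n'$ have law $\mathbb P_{S(n')}$. Hence $R_jR_k\varphi(x)=\mathbb E_x[\varphi(S(n-e_j-e_k))]$, so the $L_k$ commute. Decomposing $\{N(t)=n\}$ according to the last arm played also gives, for every algorithm,
$$f=\mathbb I(n=0)+\sum_kR_kf_k,\quad\text{that is,}\quad\sum_kL_kf_k=\mathbb I(n=0).\tag{4}$$

Since $D_{kj}=-D_{jk}$, we have
$$\sum_jL_j\mathcal C_j\varphi=\sum_{j<k}(L_jL_k-L_kL_j)D_{jk}\varphi=0 .$$
So the $f_k^*$ also satisfy (4). They are the flows of $\pi^*$, by induction on the level. Indeed, if this holds below level $t$, then (4) shows that the total flow of $\pi^*$ at level $t$ is $f^*=\sum_kf_k^*$. By definition, $\pi^*$ splits this total into the $f_k^*$.

On any instance, $\mathbb P(N(t)=n)=\bar f(n)$ for $|n|=t$, and likewise for $\pi^*$. Put $h_{jk}=D_{jk}\varphi$. Then $f^*-f=\sum_{j<k}(R_j-R_k)h_{jk}$, so
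$$\bar f^*(n)-\bar f(n)=\sum_{j<k}\big[\bar h_{jk}(n-e_j)-\bar h_{jk}(n-e_k)\big].$$
The rewards $X_j(n_j)$ and $X_k(n_k)$ are independent of $S(n-e_j-e_k)$. Hence
$$\bar h_{jk}(n)=(\mu_j-\mu_k)\,\bar\varphi(n-e_j-e_k).$$
Summing $\ell(n\cdot\Delta)(\bar f(n)-\bar f^*(n))$ over $|n|=t$ now gives (1).

Because $\Delta_k-\Delta_j=\mu_j-\mu_k$, every term in (1) is non-negative when $\ell$ is non-decreasing. This proves dominance. Taking $\ell(r)=r$ gives (2). ∎

### 5.2. Proofs for the First-Order Improvement

*Proof of Theorem 1.* The function $\mathcal C_k\varphi_{\lambda,i}$ vanishes unless $2^{i-1}<t<2^{i+3}$, and each $t$ satisfies this for at most four values of $i$. The series (3) converges boundedly on each level, and
$$|\mathcal C_k\varphi|\le4\sum_{\lambda\ge1}2^{-\lambda-3}f_k=f_k/2.$$
So Proposition 2 applies and gives (i).

For (ii), fix an integer $\lambda\ge(M+1)^2$. Take $\lambda'$ from Lemma 2 below. At large levels, that lemma gives $|\mathcal C_k\varphi_{\lambda,i}|\le f_k$ at states that are not $\lambda'$-central. Lemma 1 and Proposition 3 give $|\mathcal C_k\varphi_{\lambda,i}|\le Cf_k$ at $\lambda'$-central states. Hence $c_{\lambda,i}\ge c$ for all large $i$.

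Choose $i$ with $2^i\le t-3\le2^{i+1}$. There are at least $ct^{K-1}$ vectors $n$ with $|n|=t-3$ and all $n_k\ge|n|/(2K)$. For each, consider the event that $S(n)$ satisfies $|\hat\mu_k-\mu_1|\le1/(2\sqrt t)$ and $\vartheta_k\le\lambda$ for all $k$. For large $t$, this event has probability at least $c$, uniformly over $\mathcal I_t(M)$. This follows from the Berry–Esseen theorem for the means and Chebyshev's inequality for the sample variances. On the event, $\varphi_{\lambda,i}(S(n))=(t-3)^{5/2-K}$. Thus $\sum_{|n|=t-3}\bar\varphi(n)\ge ct^{3/2}$, and (2) gives (ii). ∎

**Lemma 1.** *For any $\lambda$ and $\lambda'$, there is $C$ such that $|\mathcal C_k\varphi_{\lambda,i}(x)|\le Ct^{1-K}$ for all $i$, all $k$, and all $\lambda'$-central $x$ of sufficiently large level $t$.*

*Proof.* By antisymmetry, it suffices to bound $L_jD_{jk}\varphi_{\lambda,i}$ for $j\ne k$. Put
$$\xi=X_j(n_j)-\hat\mu_j,\qquad\xi'=X_j(n_j-1)-\hat\mu_j,\qquad\xi''=X_k(n_k)-\hat\mu_k,$$
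and $G=\hat\mu_j-\hat\mu_k+\xi-\xi''$. By exchangeability of the last two rewards of arm $j$,
$$L_jD_{jk}\varphi_{\lambda,i}(x)=\mathbb E_x\Big[G\big\{\varphi_{\lambda,i}(S(n-e_j-e_k))-\varphi_{\lambda,i}(S(n-2e_j-e_k))\big\}\Big].\tag{5}$$

Use as coordinates $u$ of a state the quantities $\log t$, $n/t$, $\sqrt t(\hat\mu_l-\hat\mu_1)$ and $\hat\mu_l$, together with the sample second moments in the bounded model. At levels within three of the fixed level $t$, we can write $\varphi_{\lambda,i}=t^{5/2-K}\Phi(u)$, where $\Phi$ has derivatives up to order three bounded uniformly in $i$ and $t$.

Removing a reward with centered value $\xi$ changes $u$ by $\eta+O(t^{-3/2})$, where
$$\eta=t^{-1/2}\xi\,w+t^{-1}P(\xi).$$
Here $w$ is a bounded vector and $P$ is a polynomial with bounded coefficients, both determined by $x$ and the arm. When up to three rewards are removed, these changes add up to within $O(t^{-3/2})$. All error terms are understood in every $L^p(\mathbb P_x)$, $p<\infty$.

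Let $\eta,\eta',\eta''$ correspond to $\xi,\xi',\xi''$. By Taylor's theorem, the expression in braces in (5), divided by $t^{5/2-K}$, equals
$$-\nabla\Phi\cdot\eta'-\tfrac12\eta'^{\top}\nabla^2\Phi\,\eta'-(\eta+\eta'')^\top\nabla^2\Phi\,\eta'+O(t^{-3/2}),$$
with derivatives evaluated at $x$. The three explicit terms are polynomials in $\xi,\xi',\xi''$ with coefficients $O(t^{-1/2})$. In both models, the mixed moments of $(\xi,\xi')$ differ by $O(1/t)$ from those of an independent pair with the same marginals. At a cost of $O(t^{-3/2})$, we may therefore treat $\xi'$ as independent of $(\xi,\xi'')$. Now
$$\mathbb E_xG=O(t^{-1/2}),\quad\mathbb E_x\eta'=O(t^{-1}),\quad\mathbb E_x\|\eta'\|^2=O(t^{-1}),\quad\mathbb E_x\|G(\eta+\eta'')\|=O(t^{-1/2}).$$
So each of the three terms, multiplied by $G$, has expectation $O(t^{-3/2})$. ∎

**Lemma 2.** *For any $\lambda$, there is $\lambda'$ such that $|\mathcal C_k\varphi_{\lambda,i}(x)|\le f_k(x)$ for all $i$, all $k$, and all $x$ of sufficiently large level that are not $\lambda'$-central.*

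*Proof.* In the bounded model, removing three rewards changes sample means and variances by $O(1/t)$ when all counts are of order $t$. So the left side vanishes outside the $\lambda'$-central states, for a suitable $\lambda'$.

In the Gaussian model, we may assume that all $n_l\ge t/(5K)$, since otherwise the left side vanishes. Let
$$\varrho=\min_{|\mu|\le\sqrt{2\lambda}}\ \max_l|\hat\mu_l-\mu|,$$
and let $\mu$ attain the minimum. Let $M\ge4$, to be chosen below. States with $\varrho\le M/\sqrt t$ are $\lambda'$-central for some $\lambda'$ depending on $M$, so assume $\varrho>M/\sqrt t$.

To reach the support of $\varphi_{\lambda,i}$, the removals in (5) must shift some sample mean by at least $\varrho/2$. These shifts are centered Gaussian with variance $O(t^{-2})$. By the Cauchy–Schwarz inequality, for large $t$,
$$|\mathcal C_k\varphi_{\lambda,i}(x)|\le C\sqrt t\,(1+\varrho)e^{-2c_1t^2\varrho^2}\le e^{-c_1t^2\varrho^2},\tag{6}$$
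where $c_1>0$ does not depend on $M$.

Put $J=\lfloor\sqrt t\rfloor$. Fix an order of play that begins with $1,\dots,K$, reaches the counts $(n_l-J)_l$, then reaches $n$, and then plays $k$. By (T2), $f_k(x)\ge\mathbb E_x[e^{-U}]$, where $U$ is the sum along this order of $C(1+\sum_lN_l(\bar X_l-\mu)^2)$. Here $\bar X_l$ is the current sample mean of arm $l$.

Let $\mathbb Q$ be obtained from $\mathbb P_x$ by the following shift of each stack $l$. Subtract $\hat\mu_l-\mu$ from each of its first $n_l-J$ entries, and spread the total subtracted equally over its last $J$ entries. This preserves the state, and $\mathrm{KL}(\mathbb Q\|\mathbb P_x)\le Ct^2\varrho^2/J$. Under $\mathbb Q$, each of the last $KJ+1$ terms of $U$ has mean at most $C(1+t\varrho^2)$, and each earlier term has mean at most $C$. By Jensen's inequality,
$$\log f_k(x)\ge-\mathbb E_{\mathbb Q}U-\mathrm{KL}(\mathbb Q\|\mathbb P_x)\ge-Ct-Ct^{3/2}\varrho^2,$$
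with $C$ independent of $M$. Since $t^2\varrho^2>M^2t$, this exceeds $-c_1t^2\varrho^2$ when $M$ and $t$ are large. Comparing with (6) completes the proof. ∎

### 5.3. Proofs for the Local Lower Bound

Fix a $\lambda$-central state $x$ with counts $n$, sample means $\hat\mu_k$, sample variances $v_k$ and large level $T$. We work under $\mathbb P_x$. The run is *alive* as long as $N(t)\le n$, and is stopped otherwise. Constants do not depend on $x$. Put $q=g(x)$, so that $\min_kq_k\ge c$. Define the bridges
$$W_k(j)=\sum_{i\le j}(X_k(i)-\hat\mu_k),\qquad\widetilde W_k(j)=\sum_{i\le j}\big((X_k(i)-\hat\mu_k)^2-v_k\big),$$
except that $\widetilde W_k=0$ in the Gaussian model. At time $T-m$, when $m$ plays remain, set
$$r=n-N,\qquad y_k=-W_k(N_k),\qquad w_k=-\widetilde W_k(N_k).$$
Thus $r_k$ is the number of unused rewards of arm $k$, and $y_k$ is their centered sum.

We first linearize the sampling probabilities. The function
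$$\mathcal G_k(\zeta,\varsigma)=\mathbb P\big(k=\arg\max_l\{\zeta_l+\varsigma_l\mathcal N_l\}\big)$$
is smooth on $\mathbb R^K\times(0,\infty)^K$. We have $q=\mathcal G(\zeta,\varsigma)$ at $\zeta_l=\sqrt T(\hat\mu_l-\hat\mu_1)$ and $\varsigma_l=s(\hat\mu_l,v_l)\sqrt{T/n_l}$, and these arguments range over a compact set. At time $T-m$, the $l$th sample mean is $\hat\mu_l-y_l/N_l$, and $\varsigma$ differs from its value at $x$ by $O(m/T)$. By (T1) and Taylor's theorem, if $m/T$ is below a small constant and $\|y\|\le\sqrt T$, the current sampling probabilities satisfy
$$p=q+\frac{Ay}{\sqrt T}+O\Big(\frac{m+\|y\|^2}T+\frac1{\sqrt T}\Big),\qquad A=-\nabla_\zeta\mathcal G\ \mathrm{diag}(T/n_l).\tag{7}$$

For $l\ne k$, the derivative $-\partial\mathcal G_k/\partial\zeta_l$ is the integral of the product of the densities of scores $k$ and $l$ and the distribution functions of the other scores. So $\nabla_\zeta\mathcal G$ is symmetric, with negative off-diagonal entries and zero row sums. Consequently, $A$ has range $H=\{z:\sum_kz_k=0\}$, and by compactness $AA^\top\succeq cI$ on $H$.

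As operators on $H$, define
$$\Gamma_m=\mathrm{diag}(q)-qq^\top+\frac{m^2}{4T}A\,\mathrm{diag}(q_kv_k)A^\top,\qquad\Sigma_m=\sum_{i=1}^m\Gamma_i .$$
With $\varepsilon_m^2=1/m+m/T$, the eigenvalues of $\Gamma_m$ are of order $m\varepsilon_m^2$, and those of $\Sigma_m$ are of order $m^2\varepsilon_m^2$. Finally, for a constant $\kappa>0$, put
$$z=r-mq-\frac m{2\sqrt T}Ay\in H,\qquad Q=z^\top\Sigma_m^{-1}z,\qquad Y=\frac{\|y\|^2+\|w\|^2}m,\qquad V=Q+\kappa Y.$$
The vector $z$ predicts the amount by which the run will miss $n$.

*Proof of Proposition 3.* Take $\kappa$ and $\delta$ from Lemma 3 below. On the event of Lemma 4, we have $V\le C\tau^2$ at time $T-\lfloor\delta T\rfloor$, with $C$ independent of $\tau$. Choose $\tau$ so that $C\tau^2\le1$, and multiply the bounds of the two lemmas. ∎

**Lemma 3 (Hitting the Target).** *There are $\kappa,c>0$ and $\delta\in(0,1/(2\lambda)]$ with the following property, where $m_0=\lfloor\delta T\rfloor$. Given any history that is alive at time $T-m_0$ and has $V\le1$, the event $\{N(T)=n,\ I(T+1)=k\}$ has conditional probability at least $cT^{1-K}$, for each $k$.*

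*Proof.* We build a submartingale from a truncated Gaussian kernel. Let $m_1<m\le m_0$, write $\varepsilon=\varepsilon_m$ and $\rho=\varepsilon^{-1/16}$, and suppose that $V\le2\rho^2$ at time $T-m$. Constants in $O(\cdot)$ may depend on $\kappa$. After fixing $\kappa$, we take $m_1$ large and $\delta$ small, which makes $\rho^3\varepsilon$ as small as needed. Expectations are conditional on the history, and primes denote values after the next play.

*Step 1: Moments of one step.* The bound on $V$ gives $\|y\|,\|w\|=O(\rho\sqrt m)$ and $\|z\|=O(\rho m\varepsilon)$. Therefore
$$\|y\|/\sqrt T=O(\rho\varepsilon),\qquad r/m=q+O(\rho\varepsilon),\qquad p=q+O(\rho\varepsilon).$$
In particular, all $r_k\ge cm$, so the run survives the next play. Let $k$ be the arm played and $\xi$ its reward minus $\hat\mu_k$. Given $k$, the variable $\xi$ is uniform on the unused centered rewards in the bounded model, and is $N(y_k/r_k,\sigma^2(1-1/r_k))$ in the Gaussian model. In both cases,
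$$\mathbb E[\xi\mid k]=y_k/r_k=O(\rho\varepsilon),\qquad\mathbb E[\xi^2\mid k]=v_k+O(\rho\varepsilon).$$
The increment of $z$ is
$$d=z'-z=q-e_k+\frac{Ay}{2\sqrt T}+\frac{m-1}{2\sqrt T}\,\xi Ae_k .$$
Since $(m-1)p_k/r_k=1+O(\rho\varepsilon)$, the terms linear in $y$ cancel in $\mathbb Ed$, by (7). Using $m/T\le\varepsilon^2$ and $T^{-1/2}\le\varepsilon^2$, we obtain
$$\mathbb Ed=O(\rho^2\varepsilon^2),\qquad\mathbb E[dd^\top]=\Gamma_m+O(\rho\varepsilon\cdot m\varepsilon^2),\qquad\|d\|\le C(1+|\xi|)\sqrt m\,\varepsilon .$$
Normalize by setting $a=\Sigma_{m-1}^{-1/2}z$, $b=\Sigma_{m-1}^{-1/2}d$ and $B=\Sigma_{m-1}^{-1/2}\Gamma_m\Sigma_{m-1}^{-1/2}$. Then
$$\mathbb Eb=O(\rho^2\varepsilon/m),\qquad\mathbb E[bb^\top]=B+O(\rho\varepsilon/m),\qquad\|b\|\le C(1+|\xi|)/\sqrt m.\tag{8}$$
The last constant $C$ does not depend on $\kappa$. Since $\Gamma_m$ increases with $m$, we have $I/m\preceq B\preceq CI/m$. Also $Q=a^\top(I+B)^{-1}a$ and $Q'=\|a+b\|^2$. Hence $Q\le\|a\|^2\le2Q$, and
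$$Q'-Q=2a\cdot b+\|b\|^2+a^\top Ba+O(\rho^2/m^2).\tag{9}$$

*Step 2: The Gaussian kernel is nearly a martingale.* Let $\psi=(\det\Sigma_m)^{-1/2}e^{-Q/2}$ and
$$\Lambda=\psi'/\psi=\det(I+B)^{1/2}e^{-(Q'-Q)/2}.$$
We have $\log\Lambda\le C(1+|\xi|)$, and $\xi$ has bounded exponential moments. So, with errors in every $L^p$, $p<\infty$,
$$\Lambda=1-a\cdot b+\tfrac12\big[(a\cdot b)^2-a^\top Ba\big]-\tfrac12\big[\|b\|^2-\operatorname{tr}B\big]+O(\rho^3m^{-3/2}).$$
By (8) and $m^{-1/2}\le\varepsilon$,
$$\mathbb E\Lambda=1+O(\rho^3\varepsilon/m),\qquad\Lambda=1-a\cdot b+O(\rho^2/m).\tag{10}$$

*Step 3: Mean reversion of $V$.* By (8)–(10),
$$\mathbb E[\Lambda(Q'-Q)]=\operatorname{tr}B-a^\top Ba+O(\rho^3\varepsilon/m)\le(C-Q)/m.$$
Let $\tilde y=(y,w)$ and $\tilde\xi=\tilde y-\tilde y'$, so that
$$Y'-Y=\frac{Y-2\tilde y\cdot\tilde\xi+\|\tilde\xi\|^2}{m-1}.$$
Each coordinate of $\mathbb E\tilde\xi$ is the corresponding coordinate of $\tilde y$ times a factor $p_k/r_k=(1+O(\rho\varepsilon))/m$. Hence $\mathbb E[Y'-Y]\le(C-Y)/m$.

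By (8) and (10), inserting the weight $\Lambda$ changes this expectation by at most $C_0\sqrt{QY}/m+O(\rho^3\varepsilon/m)$, where $C_0$ does not depend on $\kappa$. Thus
$$\mathbb E[\Lambda(Y'-Y)]\le\big(C-Y/2+C_0^2Q/2\big)/m.$$
Choosing $\kappa=C_0^{-2}$ gives
$$\mathbb E[\Lambda(V'-V)]\le(C-V/2)/m.\tag{11}$$

*Step 4: The submartingale.* Let $\eta_m=\varepsilon_m^{1/8}$. Define $\beta_{m_0}=1$ and $\beta_{m-1}=\beta_m+C_2\eta_m/m$, with $C_2$ chosen below. Since
$$\sum_{m_1<m\le m_0}\eta_m/m\le C\big(m_1^{-1/16}+\delta^{1/16}\big),$$
we can choose $m_1$ and $\delta$, after $C_2$, so that all $\beta_m\le2$ and $\eta_{m_0}\le1/2$. At time $T-m$, set
$$F_m=\psi\cdot(\beta_m-\eta_mV)_+.$$
If $F_m>0$, then $V\le2\rho^2$, so Steps 1–3 apply. We have $\rho^3\varepsilon\le\eta_m$. Also, $\varepsilon_{m-1}^2\le\varepsilon_m^2\,m/(m-1)$ implies $\eta_{m-1}(1-1/(2m))\le\eta_m$. By (10) and (11),
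$$
\begin{aligned}
\mathbb E[F_{m-1}]/\psi&\ge(\beta_{m-1}-\eta_{m-1}V)\,\mathbb E\Lambda-\eta_{m-1}\mathbb E[\Lambda(V'-V)]\\
&\ge\beta_{m-1}-\eta_{m-1}\Big(1-\frac1{2m}\Big)V-\frac{C\eta_m}m\ \ge\ \beta_m-\eta_mV,
\end{aligned}
$$
on taking $C_2=C$. So $F_m$, stopped on reaching zero, is a submartingale as $m$ decreases from $m_0$ to $m_1$. Since $H$ has dimension $K-1$, we have $F_{m_0}\ge cT^{1-K}$, while $F_{m_1}\le C$. Therefore, with probability at least $cT^{1-K}$, the run is alive at time $T-m_1$ with $F_{m_1}>0$.

On this event, $y$ is bounded by a constant. With conditional probability at least $1/2$, the remaining $m_1$ centered rewards are then also bounded by a constant. By (7), all sampling probabilities are at least $c$ from then on, including at $x$. Any fixed order that uses up the stacks and then plays $k$ thus has probability at least $c^{m_1+1}/2$. ∎

**Lemma 4 (Approaching the Target).** *Fix $\delta\in(0,1/(2\lambda)]$ and put $m_0=\lfloor\delta T\rfloor$. For every sufficiently small $\tau>0$, there is $c>0$ such that for large $T$, with probability at least $c$, the run is alive at time $T-m_0$ and*
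$$|r_k-m_0q_k|\le5K\tau T,\qquad|y_k|,|w_k|\le\tau\sqrt T\qquad\text{for all }k.$$

*Proof.* Put $n_k'=n_k-m_0q_k$ and $h_k=\lfloor n_k'-4\tau T\rfloor$. For small $\tau$, we have $h_k\ge T/(4\lambda)$ and $n_k'+5K\tau T<n_k$. We choose stacks on which each arm looks attractive until its count reaches $h_k$, and then waits for the others.

*Step 1: The stacks.* Let $\omega(u)=(\log(e/u))^{1/4}$. For constants $\alpha,L>0$ and $\tau'\in(0,\tau]$, to be chosen in this order, let $\mathcal E$ be the event that for every $k$:

- (a) $|W_k(j)-jL/\sqrt T|\le\sqrt j\,\omega(j/T)$ for $1\le j\le h_k$;
- (b) $|W_k(j)|\le(L+1)\sqrt T$ for $h_k\le j\le h_k+\tau'T$;
- (c) $|W_k(j)|,|\widetilde W_k(j)|\le\tau\sqrt T$ for $j\ge h_k+\tau'T$;
- (d) in the bounded model, the first $j$ rewards have sample variance at least $v_k/2$ for $j\ge\alpha T$.

We claim that $\mathbb P_x(\mathcal E)\ge c$ for large $T$. It suffices to consider sequences of states along which $n/T$, $h/T$ and the covariance matrices of the summands of $(W_k,\widetilde W_k)$ converge.

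Along such a sequence, the processes $T^{-1/2}(W_k,\widetilde W_k)(\lfloor T\cdot\rfloor)$ converge weakly to independent two-dimensional Brownian bridges. In the bounded model, this is the functional central limit theorem for sampling without replacement from a bounded population; see Hoeffding (1951) for the finite-dimensional laws and Billingsley (1968, Theorem 24.1) for tightness. The first coordinate of each limit is non-degenerate. The second is a multiple of the first plus an independent, possibly zero, bridge. Tightness also shows that (d) has probability tending to one.

The limit satisfies (a)–(c), with strict inequalities, with some probability $\theta>0$. To see this, subtract from the first coordinate the path that equals $Lu$ up to $\lim h_k/T$, returns linearly to zero over a length $\tau'$, and then stays at zero. By the Cameron–Martin theorem, this preserves null sets. It then suffices that the bridges stay uniformly small and that the first stays within $\pm\sqrt u\,\omega(u)$. This has positive probability, by the law of the iterated logarithm at zero and the support theorem away from zero.

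For any $\beta>0$, the version of $\mathcal E$ with (a) imposed only for $j\ge\beta T$ therefore has limit inferior probability at least $\theta$. For small $j$, we use the maximal inequality
$$\mathbb P_x\big(\max_{j\le J}|W_k(j)|\ge u\big)\le2e^{-cu^2/J},\qquad J\le n_k/2.$$
It holds because $W_k(j)/(n_k-j)$ is a martingale whose increments are sub-Gaussian with scale $O(1/n_k)$ in this range (cf. Serfling 1974). When $L\sqrt\beta\le1/2$, summing over dyadic blocks bounds the probability that (a) fails for some $j<\beta T$ by
$$2K\sum_{i\ge0}\exp\big(-c\sqrt{\log(e2^i/\beta)}\big).$$
This is below $\theta/2$ for small $\beta$, which proves the claim. From now on, fix stacks in $\mathcal E$.

*Step 2: No arm is starved.* Apply (T2) with $\mu=\hat\mu_1+L/\sqrt T$. For large $T$, this lies in a compact interval depending only on $\lambda$. Up to time $t_1=\lfloor T/(4\lambda)\rfloor$, all $N_k\le h_k$. If the smallest count is $j$, then by (a), the current sample means $\bar X_l$ satisfy
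$$\sqrt{N_l}\,|\bar X_l-\mu|\le\sqrt\lambda+\omega((j\vee1)/T).$$
So a least-played arm is played with probability at least $c\sqrt{(j\vee1)/T}$, with $c$ independent of $L$. The smallest count increases after at most $K$ such plays. Hence the expected time spent before $t_1$ with smallest count below $\alpha T$ is at most $C\sqrt\alpha\,T$. By Markov's inequality, we can choose $\alpha$ so that all $N_k(t_1)\ge\alpha T$ with probability at least $9/10$. Assume this occurs.

*Step 3: The arms wait for one another.* Let $t_2$ be the first time that $N_l\ge h_l$ for all $l$. Call a play of arm $k$ before $t_2$ *premature* if $N_k\ge h_k+\tau'T$. At such a time, some arm $l$ has $\alpha T\le N_l<h_l$. By (a) and (c),
$$\bar X_l-\bar X_k\ge(L-C_\alpha)/\sqrt T,$$
with $C_\alpha$ independent of $L$ and $\tau'$. The current state is $\max(1/\alpha,2\lambda)$-regular for large $T$, using (d) in the bounded model. By (T1), we can choose $L$ so that a premature play has probability at most $\tau/20$ in each period.

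With probability at least $4/5$, there are then at most $\tau T/2$ premature plays. In that case, $N_k\le h_k+2\tau T<n_k$ through time $t_2$, and $t_2\le T-m_0-2K\tau T$.

*Step 4: The arms pass the transition.* Between times $t_2$ and $T-m_0$, all $N_l\ge h_l$ and $\sum_lN_l\le\sum_ln_l'$. This forces $|N_k-n_k'|\le5K\tau T$, so the run stays alive. By (b), (c) and (T2), all sampling probabilities in this period are at least some $c_3\in(0,1)$, which depends on $L$ but not on $\tau'$. Take $\tau'=c_3\tau/2$. With probability tending to one, each arm is played at least $\tau'T$ more times during the period. Then (c) gives the bounds on $y$ and $w$.

The conclusion thus holds with probability at least $1/2$ given any stacks in $\mathcal E$. ∎

### 5.4. Proofs for Section 4

*Proof of Theorem 2.* Following any one order of play shows that all flows at level $t$ are at least some constant $b_t>0$. Let $\varphi$ take the constant value $a_t=\min(b_{t+2},b_{t+3})/(2K)$ on level $t$, and put $a_t=0$ for $t<0$. On level $t$,
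$$|\mathcal C_k\varphi|\le(K-1)(a_{t-2}+a_{t-3})\le b_t.$$
Proposition 2 applies, and the right side of (2) is positive for $t\ge3$ when $\Delta_{\max}>0$. ∎

*Proof of Theorem 3.* First let $\pi^*$ dominate an arbitrary algorithm $\pi$. Consider the instance where arm $j$ has mean $\mu_*+\epsilon$ and all other arms have mean $\mu_*$. The regret is $\epsilon(t-N_j(t))$ for $\epsilon>0$, and $|\epsilon|N_j(t)$ for $\epsilon<0$. For non-decreasing $h$, the smooth function
$$u(\epsilon)=\mathbb E^*_\epsilon[h(N_j(t))]-\mathbb E_\epsilon[h(N_j(t))]$$
therefore satisfies $\epsilon u(\epsilon)\ge0$. Hence
$$u(0)=0,\qquad u'(0)\ge0.\tag{12}$$
In particular, when all means are equal, $N_j(t)$ has the same law under both algorithms.

Now let $\pi$ be an index algorithm, and take $\mu_*=0$. Equality of these laws forces the algorithms to agree on the first $K$ plays. Suppose they agree through time $t\ge K$, and let $p_j$ and $p_j^*$ be their next sampling probabilities.

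Equality of the laws of $N_j(t+1)$, tested on a function with increments $b_j(\cdot,t)$, gives
$$\mathbb E_0\big[(p_j^*-p_j)\,b_j(N_j(t),t)\big]=0.$$
Next, apply (12) at time $t+1$ with $h(i+1)-h(i)=1/i$ for $i\ge1$. Then $u(\epsilon)=\mathbb E_\epsilon[(p_j^*-p_j)/N_j(t)]$. The score of the history at $\epsilon=0$ is $N_j(t)\hat\mu_j/\sigma^2$, so
$$\mathbb E_0\big[(p_j^*-p_j)\,\hat\mu_j\big]\ge0.$$
Adding these relations and summing over $j$ yields
$$\mathbb E_0\Big[\sum_j(p_j^*-p_j)\big(\hat\mu_j+b_j(N_j(t),t)\big)\Big]\ge0.$$
But $p$ is concentrated on the almost surely unique maximizer of the index. So the sum is non-positive, and it vanishes only if $p^*=p$. Thus $p^*=p$ almost surely. This holds on every instance, since the laws of finite histories are mutually absolutely continuous across instances. Induction on $t$ completes the proof. ∎

*Proof of Proposition 4.* Fix an instance with gap vector $\Delta$, and compare it with the instance in which every mean equals $\max_k\mu_k$. On the latter, $N(t)\cdot\Delta$ has the same mean under both algorithms, by (12). For either algorithm, the relative entropy between the two laws of the history is at most $t\Delta_{\max}^2/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $\sqrt t\,\Delta_{\max}/(2\sigma)$. The result follows because $0\le N(t)\cdot\Delta\le t\Delta_{\max}$. ∎

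## Appendix A: Verification for Specific Samplers

*Proof of Proposition 1.* Each sampler draws independent scores $\tilde\mu_l$ and plays an arm with the largest one. Consider one arm, with count $n$, sample mean $\hat\mu$ and sample variance $v$, and put $z^2=n(\hat\mu-\mu)^2$. It suffices to check two properties.

- **(A1)** When $\vartheta\le\lambda$, the score is within Kolmogorov distance $C/\sqrt n$ of $N(\hat\mu,s^2/n)$.
- **(A2)** For $\mu\in\mathcal J$, both $\mathbb P(\tilde\mu>\mu)$ and $\mathbb P(\tilde\mu<\mu)$ are at least $e^{-C(1+z^2)}$.

Indeed, the events that arm $k$ wins strictly or weakly are half-lines in each score, given the others. Replacing the scores one at a time shows that (A1) implies (T1). Also, (A2) implies (T2), because $p_k\ge\mathbb P(\tilde\mu_k>\mu)\prod_{l\ne k}\mathbb P(\tilde\mu_l<\mu)$.

(a) With likelihood variance $s^2$ and prior $N(\mu_0,s^2/b)$, the score has law
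$$N\Big(\frac{n\hat\mu+b\mu_0}{n+b},\ \frac{s^2}{n+b}\Big).$$
This gives (A1), since $\hat\mu$ is bounded there. The point $\mu$ is at most $(|z|+\sqrt b\,|\mu_0-\mu|)/s$ standard deviations from the mean of the score, which gives (A2).

(b) Take $s^2=\hat\mu(1-\hat\mu)$. With prior density $\nu$, the posterior density is proportional to $\nu(\theta)e^{-n\,\mathrm{kl}(\hat\mu,\theta)}$. The Bernoulli relative entropy satisfies
$$2(\theta-\hat\mu)^2\le\mathrm{kl}(\hat\mu,\theta)\le\frac{(\theta-\hat\mu)^2}{\theta(1-\theta)}.$$

For (A1), put $\theta=\hat\mu+u/\sqrt n$. On $|\theta-\hat\mu|\le1/(2\lambda)$, we have $\nu(\theta)/\nu(\hat\mu)=1+O(|u|/\sqrt n)$ and $n\,\mathrm{kl}=u^2/(2s^2)+O(|u|^3/\sqrt n)$. Both $n\,\mathrm{kl}$ and $u^2/(2s^2)$ are at least $2u^2$. Hence
$$\Big|\frac{\nu(\theta)}{\nu(\hat\mu)}e^{-n\,\mathrm{kl}}-e^{-u^2/(2s^2)}\Big|\le\frac{C(|u|+|u|^3)}{\sqrt n}\,e^{-2u^2}.$$
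Outside this range, both functions have exponentially small integrals. Integrating and normalizing gives (A1).

For (A2), the intervals of length $c/\sqrt{n+1}$ on either side of $\mu$ each have unnormalized mass at least $c(n+1)^{-1/2}e^{-C(1+z^2)}$. The total mass is at most
$$e^{2z^2}\int\nu(\theta)e^{-n(\theta-\mu)^2}d\theta\le C(n+1)^{-1/2}e^{2z^2},$$
since $\nu$ is integrable and is bounded near $\mathcal J$.

(c) After an affine map common to all arms, the score is $n^{-1}\sum_{i=1}^{3n}Y_i-1$. Here the $Y_i$ are iid draws from the $n$ rewards together with $n$ zeros and $n$ ones. They lie in $[0,1]$ and have variance at least $1/6$. The Berry–Esseen theorem gives (A1), with $s^2=v+\frac23(1-\hat\mu+\hat\mu^2)$.

For (A2), split the draws into $J=\lceil1+z^2\rceil$ blocks, each of length at least $\lfloor3n/J\rfloor$. Suppose this length exceeds a suitable absolute constant. Then each block sum exceeds its mean by the square root of its length with probability at least $c$. If all of them do, the total excess is at least $\sqrt{Jn}>|z|\sqrt n$, so $\tilde\mu>\mu$. This has probability at least $c^J$.

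Otherwise, $n\le C(1+z^2)$, and the event that all draws equal one has probability at least $3^{-3n}$. The lower tail is symmetric. ∎
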